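# The Exact Exchange Rate Between Bags and Individual Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher labels a bag of $r$ random examples by saying whether it contains a positive example. We ask how many individual labels one such label is worth. We study the realizable case, with a known distribution and unrestricted computation. Worth is measured in two ways: by the information obtained about the target, and by the number of labels needed for the error to vanish along a sequence of problems.

For classes with positive rate $\alpha$, we prove that a bag is asymptotically worth at least an explicit number $\rho_r(\alpha)$ and at most $r(1-\alpha)^{r-1}$. We construct classes that attain the lower endpoint and every value in between. It follows that bags save a constant fraction of the labels on every class exactly when $\alpha<(3-\sqrt5)/2$, and on no class when $\alpha\ge 1/2$. The best guarantee comes from random bags that are positive about half of the time, and no non-adaptive design of bags guarantees more. The number $\rho_2$ is the constant of the entropy inequality for union-closed sets. Our main step extends that inequality to correlated labels.

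## 1 Introduction

Suppose that three laboratories each want to learn which compounds cause a reaction. An assay costs the same whether it is run on one compound or on a mixture, and it reports only whether a reaction occurred. Reactive compounds make up 10% of the first laboratory's stock, 45% of the second's, and 60% of the third's. Each asks whether it should test random mixtures, and would like an answer that does not depend on its hypothesis class.

Sabato, Srebro and Tishby (2010) introduced this form of Multi-Instance Learning (Dietterich et al., 1997), in which the learner creates the bags in order to save labels. They assumed that all hypotheses have the same positive rate $\alpha$, and recommended bags of size about $1/\alpha$. They showed that the VC bound on the number of labels then decreases for $\alpha<0.04$, and they observed gains experimentally for $\alpha$ as large as $0.2$.

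Their analysis compares two upper bounds, so it does not decide whether a given class needs fewer labels with bags than without them. Neither does the tight $\Theta(d\log r)$ worst-case bound on the VC-dimension of bags (Sabato and Tishby, 2012). The reduction of Blum and Kalai (1998) for independent instances proves learnability, but gives no saving.

We compare the best learner from bags with the best learner from individual labels on the same problem, and determine the range of possible outcomes. In the asymptotic sense defined below, the answers for the three laboratories are as follows.

- At 10%, a bag of seven is worth at least 2.12 labels on every class, and no bag size is ever worth more than 3.88.
- At 45%, a pair can be worth anything between 0.89 and 1.10 labels, depending on the class.
- At 60%, every bag size is worse than individual labeling, on every class.

The saving is guaranteed exactly for $\alpha<(3-\sqrt5)/2\approx0.382$. This constant is known from two other problems.

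Ungar (1960) found it as the cutoff for adaptive group testing of items with independent statuses. Our bags are non-adaptive, and in that case group testing of independent items gains nothing at fixed $\alpha$ (Aldridge, 2019). Here, however, the labels are tied together by an arbitrary class.

The constant also appears in the entropy approach to union-closed sets, initiated by Gilmer (2022) and sharpened by Alweiss et al. (2022), Chase and Lovett (2022), Pebody (2022) and Sawin (2022). We show that Sawin's sharp constant is precisely the guaranteed value of a bag of two.

The union-closed inequality applies to a bag whose labels are independent, given what the learner knows. Under a general posterior they are not, and the inequality can fail. We bound the failure by the rate at which additional bags reduce the learner's uncertainty, and show that its total effect on a sample is exponentially small. The idea that observations remove correlations is due to Montanari (2008) and Raghavendra and Tan (2012). We need a version whose loss is proportional to the remaining entropy. The one-at-a-time comparison of samples goes back to Körner and Marton (1977), and the use of information gain to bound prediction error to Haussler et al. (1994).

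After describing the setting (Section 2), we prove the bounds that hold for all classes (Section 3). We then construct matching examples (Section 4) and derive the best bag size and the cutoffs (Section 5).

## 2 Problem Setting

A *problem* consists of a domain $\mathcal X$, a distribution $D$ on it, and a class $\mathcal H$ of functions $\mathcal X\to\{0,1\}$. The learner knows the problem, as in Benedek and Itai (1991), but not the target $c\in\mathcal H$. Knowledge of $D$ models unlimited unlabeled data. We take $\mathcal X$ and $\mathcal H$ finite. No constant below depends on them, and Section 3.3 extends the error bounds to infinite VC classes.

A *random bag of size $r$* is $\overline{\mathbf X}=(X^1,\dots,X^r)\sim D^r$, and its label is $\overline c(\overline{\mathbf X})=\max_i c(X^i)$. An individual example is a bag of size one. We use two measures of the value of $m$ independent labeled bags of size $r$:

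- $\epsilon_r(m)$ is the minimum over randomized learners of the maximum over $c$ of the expected error $\mathbb P[\hat h(X)\ne c(X)]$ on *individual examples*. It is at most $1/2$ and nonincreasing in $m$.
- $I_r(m)$ is the mutual information between $c$ and the sample, when $c$ is drawn from a given prior.

The *positive rate* of $h$ is $\mathbb P[h(X)=1]$, and $b_h$ denotes one minus this rate. A problem is *$\alpha$-calibrated* if all positive rates equal $\alpha$. This is the assumption of Sabato et al. (2010). Each of our general bounds needs only one side of it.

Logarithms are natural, $\eta(p)=-p\ln p-(1-p)\ln(1-p)$, and $\beta=1-\alpha\in(0,1)$. For $r\ge2$, let $a_r\in(0,1/2)$ solve $(1-a_r)^r=a_r$. The sequence $a_r$ is decreasing, and $a_2=(3-\sqrt5)/2$. Define

$$
\rho_r=\begin{cases}\dfrac{\eta(\beta^r)}{\eta(\alpha)}&\text{if }\alpha\le a_r,\\[3mm]
\left(\dfrac{\beta}{1-a_r}\right)^{r-1}&\text{if }\alpha\ge a_r,\end{cases}
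\qquad\qquad \kappa_r=r\beta^{r-1}.
$$

Note that $\rho_r>1$ if and only if $\alpha<a_r$. The number $\kappa_r$ is the slope at zero of the function $\kappa_r^\alpha(\epsilon)$ of Sabato et al. (2010). Both numbers arise from the function

$$
R_r(x)=\Big(\frac\beta x\Big)^{r-1}\frac{\eta(x^r)}{\eta(x)},\qquad 0<x<1. \tag{1}
$$

## 3 Theoretical Analysis

We first compare one bag with one example under an arbitrary prior. We then pass to whole samples, and finally from information to error.

### 3.1 The Information in One Bag

For a fixed prior on $c$, let $L_s=H(\overline c(\overline{\mathbf X})\mid\overline{\mathbf X})$ for a random bag of size $s$. This is the information that the labeled bag carries about $c$. Write

$$z_c(x)=1-c(x),\qquad z_c(\overline{\mathbf x})=\prod_i z_c(x^i),\qquad q(x)=\mathbb E_c\,z_c(x).$$

Then $L_1=\mathbb E\,\eta(q(X))$. If the labels in a bag were independent, $L_r$ would equal $\mathbb E\,\eta(q(X^1)\cdots q(X^r))$. The first lemma handles this quantity.

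**Lemma 1.** *The minimum of $R_r$ on $[\beta,1)$ is $\rho_r$, and $R_r(x)\to\kappa_r$ as $x\to1$. If $q_1,\dots,q_r\in[0,1]$ are i.i.d. with mean at least $\beta$, then*
$$\mathbb E\,\eta(q_1\cdots q_r)\ge\rho_r\,\mathbb E\,\eta(q_1).$$

For $r=2$ this is Lemma 3 of Sawin (2022). The proof for all $r$, given in the appendix, combines a convexity lemma of Pebody (2022) with the calculation by which Ho (2026) proved a conjecture of Yuster (2023). We claim no new idea in it.

The next lemma bounds $L_r$ from above, with no assumption of independence.

**Lemma 2.** *If all positive rates are at least $\alpha$, then $L_r\le\kappa_rL_1$ for every prior.*

*Proof.* Let $Q=\prod_iq(X^i)$. Entropy is at most cross-entropy, so
$$L_r\le\mathbb E\big[-z_c(\overline{\mathbf X})\ln Q\big]+\mathbb E\big[-(1-z_c(\overline{\mathbf X}))\ln(1-Q)\big],$$
where $0\ln0=0$. Fix $c$ in the support of the prior. By independence of the $X^i$, the first term equals $rb_c^{r-1}\mathbb E_X[-z_c\ln q]$, which is at most $\kappa_r\mathbb E_X[-z_c\ln q]$. Expanding the logarithm, the second term equals
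$$
\sum_{k\ge1}\frac{(\mathbb E_Xq^k)^r-(\mathbb E_Xz_cq^k)^r}{k}
\le\sum_{k\ge1}\frac{r(\mathbb E_Xq^k)^{r-1}\,\mathbb E_X[(1-z_c)q^k]}{k}.
$$
Since $\mathbb E_Xq^k\le\mathbb E_Xq\le\beta$, this is at most $\kappa_r\mathbb E_X[-(1-z_c)\ln(1-q)]$. Adding the two bounds and averaging over $c$ gives $\kappa_rL_1$. □

The corresponding lower bound $L_r\ge\rho_rL_1$ is false. Take the uniform prior on two hypotheses with disjoint positive sets, each of mass $\alpha\in(1/3,a_2)$. Then
$$L_2=2\alpha(2-3\alpha)\ln2<2\alpha\ln 2=L_1,$$
although $\rho_2>1$.

In this example one bag reveals much about the labels of other examples. The following lemma shows that this is the only obstacle. Let
$$\Delta=I\big(c(X);\overline c(\overline{\mathbf X})\mid X,\overline{\mathbf X}\big),$$
where $X\sim D$ and $\overline{\mathbf X}\sim D^r$ are independent.

**Lemma 3.** *For every $0<\mu<\rho_r$ there are $\tau,C_0>0$, depending only on $\alpha,r,\mu$, with the following property. Suppose that on the support of the prior $b_c\ge\beta$, and that the numbers $b_c^r$ lie in an interval of length $\tau$. Then*
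$$L_r\ge\mu L_1-C_0\Delta.$$

The proof is in the appendix. The inequality has no additive constant, so it remains useful however concentrated the prior is.

### 3.2 The Information in a Sample

**Theorem 1.** *Fix $\alpha\in(0,1)$, $r\ge2$ and $\lambda>0$. There is $C=C(\alpha,r,\lambda)$ such that for every problem and every prior:*

*(a) If $\lambda<\rho_r$ and all positive rates are at most $\alpha$, then*
$$I_r(m)\ge I_1(n)-Ce^{-n/C}\qquad\text{whenever } m\ge n/\lambda.$$

*(b) If $\lambda>\kappa_r$ and all positive rates are at least $\alpha$, then*
$$I_1(n)\ge I_r(m)-Ce^{-m/C}\qquad\text{whenever } n\ge\lambda m.$$

Under the uniform prior, part (a) is a statement about the number of consistent hypotheses. Its geometric mean after $m$ bags is at most $1+o(1)$ times its geometric mean after $n$ individual labels. The exponential term cannot be dropped, since the two-hypothesis example above has $I_2(n)<I_1(n)$ for all $n\ge1$.

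Both parts follow from one replacement argument. Fix two bag sizes $u,v$. Let $F(i,k)$ be the information about $c$ in $i$ bags of size $u$ together with $k$ bags of size $v$, and set
$$A(i,k)=F(i+1,k)-F(i,k),\qquad B(i,k)=F(i,k+1)-F(i,k).$$
These are the conditional entropies of the label of a fresh bag of size $u$ or $v$, given that bag and the data. They therefore lie in $[0,\ln2]$ and are nonincreasing in both arguments.

**Lemma 4.** *Suppose that $C_0\ge0$ and that for all $i,k$,*
$$A(i,k)\ge\mu B(i,k)-C_0\big(B(i,k)-B(i+1,k)\big). \tag{2}$$
*Then for every $0<\lambda<\mu$ there is $C=C(\lambda,\mu,C_0)$ such that $F(m,0)\ge F(0,n)-Ce^{-n/C}$ whenever $m\ge n/\lambda$.*

*Proof.* We may increase $C_0$ so that $C_0\ge\mu$. Choose $\lambda<\lambda_1<\lambda_2<\mu$, and let
$$M=\lceil n/\lambda_1\rceil,\qquad T=\lceil n/\lambda\rceil-M.$$
Let $\xi_0,\dots,\xi_{M-1}$ be independent Poisson variables with mean $\lambda_2$, and let $N_j=\sum_{i\ge j}\xi_i$, so that $N_M=0$.

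In step $j$ we remove $\xi_j$ bags of size $v$ and add one bag of size $u$. Suppose that $s$ additional bags of size $u$ are present throughout, where $0\le s\le T$. Since $B$ is nonincreasing,
$$
\mathbb E\big[F(s+j+1,N_{j+1})-F(s+j,N_j)\big]\ge\mathbb E\big[A(s+j,N_{j+1})-\lambda_2B(s+j,N_{j+1})\big].
$$
Define $S(s)=\sum_{j<M}\mathbb E\,B(s+j,N_{j+1})\in[0,M]$ and $\sigma=1-(\mu-\lambda_2)/C_0\in(0,1)$. Summing over $j$, and using (2) and the monotonicity of $F$, we get
$$
F(m,0)-\mathbb EF(0,N_0)\ \ge\ F(s+M,0)-\mathbb EF(s,N_0)\ \ge\ C_0\big(S(s+1)-\sigma S(s)\big).
$$

Either the right side is nonnegative for some $s\le T$, or $S$ decreases by a factor $\sigma$ at every step. In the latter case $S(T)\le\sigma^TM$, and we take $s=T$. In both cases,
$$F(m,0)\ge\mathbb EF(0,N_0)-C_0M\sigma^T.$$
Finally, $\mathbb EF(0,N_0)\ge F(0,n)-n\,\mathbb P[N_0<n]$. The variable $N_0$ is Poisson with mean at least $n\lambda_2/\lambda_1$, and $T=\Omega(n)$ for large $n$. Both losses are thus exponentially small. Bounded $n$ is covered by enlarging $C$. □

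*Proof of Theorem 1.* For (b), take $u=1$ and $v=r$. Apply Lemma 2 to the posterior given the data and average. This gives (2) with $\mu=1/\kappa_r$ and $C_0=0$, and Lemma 4 with rate $1/\lambda$ proves the claim.

For (a), take $u=r$ and $v=1$, and choose $\lambda<\lambda'<\mu<\rho_r$. Let $\tau,C_0$ be given by Lemma 3. The average of $\Delta$ over the posterior is $B(i,k)-B(i+1,k)$. Hence, if the prior satisfies the hypothesis of Lemma 3, then so does every posterior, and (2) holds. For such priors Lemma 4 gives (a) with rate $\lambda'$.

For a general prior we may assume that $n$ is large. Split the $m$ bags into a sample $Z$ of $\lceil n/\lambda'\rceil$ bags and a sample $Z_0$ of the remaining $\Omega(n)$ bags. Let $W$ indicate the event that the fraction of negative bags in $Z_0$ is within $\tau/2$ of $b_c^r$. By Hoeffding's inequality, $\zeta=\mathbb P[W=0]$ is exponentially small in $n$.

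Given $Z_0$ and $W=1$, the posterior satisfies the hypothesis of Lemma 3. Let $Z'$ be a fresh sample of $n$ individual labels. Since $W$ is a function of $(c,Z_0)$,
$$
\begin{aligned}
I(c;Z\mid Z_0)&\ge I(c;Z\mid Z_0,W)\\
&\ge I(c;Z'\mid Z_0,W)-Ce^{-n/C}-\zeta n\\
&\ge I(c;Z'\mid Z_0)-\eta(\zeta)-Ce^{-n/C}-\zeta n .
\end{aligned}
$$
Add $I(c;Z_0)$ to both sides and use $I(c;Z_0,Z')\ge I_1(n)$. □

### 3.3 The Error on Individual Examples

The same rates govern the minimax error, with no prior in the statement.

**Theorem 2.** *Under the conditions of Theorem 1(a),*
$$\epsilon_r(m)\le C\,\eta(\epsilon_1(n))+Ce^{-n/C}\qquad\text{whenever }m\ge n/\lambda.$$
*Under the conditions of Theorem 1(b),*
$$\epsilon_1(n)\le C\,\eta(\epsilon_r(m))+Ce^{-m/C}\qquad\text{whenever }n\ge\lambda m.$$
*Again $C$ depends only on $\alpha,r,\lambda$.*

*Proof.* In both parts, $k$ bags of size $v$ have minimax error $\epsilon$, and we wish to learn from $k'$ bags of size $u$. Here $(k,v,k',u)$ is $(n,1,m,r)$ in the first part and $(m,r,n,1)$ in the second. We may assume that $k$ is large and that $k'$ is the smallest permitted integer.

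Fix a prior. Apply Theorem 1 with a rate strictly between $\lambda$ and its limit, $\rho_r$ or $\kappa_r$. This gives $k_1$ with $k'-k_1=\Omega(k')$ and
$$I_u(k_1)\ge I_v(k)-Ce^{-k/C}.$$

Given the $k$ bags of size $v$, Fano's inequality bounds the entropy of a fresh individual label by $\eta(\epsilon)$. Each further bag of size $u$ thus adds at most $u\eta(\epsilon)$ to the information, and so
$$I_u(k')\le I_v(k)+uk'\eta(\epsilon).$$
The increments of $I_u$ are nonincreasing. Therefore, for a larger constant $C$,
$$
I_u(k'+1)-I_u(k')\le\frac{I_u(k')-I_u(k_1)}{k'-k_1}\le C\eta(\epsilon)+Ce^{-k/C}. \tag{3}
$$

Let the learner output a draw $c'$ from the posterior given the $k'$ bags. If $p$ is the posterior probability that a fresh bag of size $u$ is negative, then $c$ and $c'$ disagree on that bag with probability $\mathbb E[2p(1-p)]\le\mathbb E\,\eta(p)$. The last quantity is the left side of (3).

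For $u=1$ this bounds the error of $c'$. For $u=r$, let $y=\mathbb P_X[c(X)=c'(X)=0]$. The probability of disagreement on a bag is
$$
b_c^r+b_{c'}^r-2y^r\ \ge\ \beta^{r-1}(b_c+b_{c'}-2y)=\beta^{r-1}\,\mathbb P_X[c(X)\ne c'(X)].
$$
So for every prior some learner meets the claimed bound on average. The minimax theorem for finite games gives one randomized learner that meets it for every target. □

Theorem 2 also holds for infinite classes of finite VC-dimension. Such a class contains a finite $\zeta$-net in $L_1(D)$ for every $\zeta>0$. Passing to the net does not increase any minimax error, and it lowers $\epsilon_s(m)$ by at most $(sm+1)\zeta$. Points that the net does not distinguish can be merged. It remains to let $\zeta\to0$.

## 4 Problems That Attain the Bounds

Consider a sequence of problems indexed by $K$. We say that $t_K\to\infty$ is a *threshold* for bag size $s$ if for every $\delta\in(0,1)$,
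$$\epsilon_s(\lceil(1+\delta)t_K\rceil)\to0\qquad\text{and}\qquad\liminf_K\epsilon_s(\lfloor(1-\delta)t_K\rfloor)>0.$$
Suppose that sizes $1$ and $r$ both have thresholds. If the ratio of the first to the second converges, we call its limit the *exchange rate* of the sequence.

**Theorem 3.** *Fix $\alpha$, $r\ge2$ and $x\in[\beta,1)$, and let $J_s=(\beta/x)^s\eta(x^s)$. There is a sequence of $\alpha$-calibrated problems such that:*

*(a) For $s\in\{1,r\}$, $K/J_s$ is a threshold for size $s$. Hence the exchange rate is $R_r(x)$.*

*(b) Let $J^*=\max_{j\ge1}\eta(x^j)$ and $\delta\in(0,1)$. Suppose a learner chooses at most $(1-\delta)K/J^*$ bags before seeing any label. The bags may have any sizes, may overlap, and may depend on the problem. Then its worst-case expected error is at least $\delta\beta(1-x)/2-o(1)$.*

The construction is a random code whose marginals follow the extremal distributions in Sawin (2022).

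*Proof.* Let $N=K^3$, $k=\lceil xN\rceil$ and $\mathcal X=\{0,1,\dots,N\}$. Set $D(i)=\beta/k$ for $i\ge1$, and put the remaining mass on $0$. For a $k$-subset $V$ of $[N]$, let $h_V$ be negative exactly on $V$. Its positive rate is exactly $\alpha$. Draw $\lceil e^K\rceil$ such sets independently and uniformly. We establish three properties.

*Balance.* With probability $1-o(1)$, for all nonempty $S\subseteq[N]$ simultaneously, the fraction of the sets that contain $S$ is $x^{|S|}+o(1)$.

Indeed, the probability that a uniform $V$ contains $S$ is at most $(k/N)^{|S|}$, and it tends to $x^{|S|}$ when $|S|$ is fixed. It is therefore $x^{|S|}+o(1)$ uniformly in $S$. By Hoeffding's inequality, the probability that some empirical fraction deviates from its mean by more than $1/K$ is at most $2^{N+1}\exp(-2e^K/K^2)\to0$.

*Separation.* With probability $1-o(1)$, any two of the hypotheses disagree on mass at least $d_0=\beta(1-x)$.

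The intersection of two sets has mean $(x^2+o(1))N$. It exceeds $(x+x^2)N/2$ with probability $e^{-\Omega(N)}$, by Hoeffding's inequality for sampling without replacement. There are only $e^{O(K)}$ pairs, and intersections of at most this size give the stated distance.

*Identification.* Fix $s\in\{1,r\}$, take one of the sets as the target, and draw $m_s=\lceil(K+K^{3/4})/J_s\rceil$ bags of size $s$. With probability $1-o(1)$, no other set in the list is consistent with the labels.

With probability $1-O(K^2/N)$ the nonzero points in the sample are distinct. On $O(K)$ distinct points, each membership pattern of a uniform $k$-set has probability $1+o(1)$ times its probability under independent Bernoulli$(x)$ draws. Let $n_-$ be the number of negative bags, and $n_+$ the number of positive bags that avoid $0$. Bags containing $0$ impose no constraint, so an independent set is consistent with probability
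$$(1+o(1))\,(x^s)^{n_-}(1-x^s)^{n_+}.$$
The counts $n_-$ and $n_+$ are binomial, with means $m_s\beta^s$ and $m_s((\beta/x)^s-\beta^s)+o(1)$. By Chebyshev's inequality, with probability $1-o(1)$ the displayed expression is at most
$$\exp(-m_sJ_s+K^{3/4}/2)\le\exp(-K-K^{3/4}/2).$$
A union bound over the other sets proves the claim.

By Markov's inequality, some list is balanced and separated, and has failure probability $\omega=o(1)$ for identification, averaged over targets and summed over $s\in\{1,r\}$. Delete the targets whose summed failure probability exceeds $\sqrt\omega$. This removes at most a $\sqrt\omega$ fraction of the list. The resulting class $\mathcal H$ is still balanced and separated, and $\ln|\mathcal H|=K+o(1)$. Any consistent learner has expected error $o(1)$ from $m_s$ bags, for every target. This proves the upper half of (a).

For the lower bounds, put the uniform prior on $\mathcal H$. Suppose a learner has expected error at most $\epsilon$. Rounding its output to the nearest hypothesis identifies $c$ except with probability $2\epsilon/d_0$. By Fano's inequality, the sample must carry information at least
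$$(1-2\epsilon/d_0)\ln|\mathcal H|-\ln2.$$

When the bags are chosen independently of $c$, this information is at most the sum of the entropies of their labels, given the bags. A bag containing $0$ has entropy zero. By balance, a bag of $j$ distinct nonzero points has entropy $\eta(x^j)+o(1)$, uniformly in $j$. Thus a random bag of size $s$ contributes $J_s+o(1)$, and any bag contributes at most $J^*+o(1)$. With at most $(1-\delta)K/J_s$ random bags, or $(1-\delta)K/J^*$ chosen bags, we obtain $\epsilon\ge\delta d_0/2-o(1)$. □

The same calculation shows that Theorem 1 is sharp. If $\lambda>\rho_r$ in part (a), or $\lambda<\kappa_r$ in part (b), then for a suitable $x$ the deficit in information grows linearly in the sample size.

## 5 Choosing the Bag Size

We can now describe all possible outcomes.

**Corollary 1.** *Every exchange rate of a sequence of $\alpha$-calibrated problems lies in $[\rho_r,\kappa_r]$, and every value in $[\rho_r,\kappa_r)$ occurs. In particular:*

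- *If $\alpha<(3-\sqrt5)/2$, bags of size two always have exchange rate at least $\rho_2>1$.*
- *If $(3-\sqrt5)/2<\alpha<1/2$, every bag size $r\ge2$ has rate below one on some sequence, and size two has rate above one on another.*
- *If $\alpha\ge1/2$, no bag size has rate above one on any sequence.*

*Proof.* The containment follows from Theorem 2, since $\eta(\epsilon)\to0$ as $\epsilon\to0$. The values are attained by Theorem 3(a), Lemma 1 and the continuity of $R_r$. For the three cases, recall that $\rho_r>1$ exactly when $\alpha<a_r$, that $\rho_r<1$ when $\alpha>a_r$, and that $a_r\le a_2$. Also $\kappa_2=2\beta$, and $\kappa_r\le r2^{1-r}\le1$ when $\alpha\ge1/2$. □

Thresholds are needed only to state the result as a ratio. Theorem 2 applies whether or not they exist.

**Corollary 2.** *Let $r^\circ\ge1$ make $\beta^{r^\circ}$ closest to $1/2$, and let $\rho^\circ=\eta(\beta^{r^\circ})/\eta(\alpha)$. Consider a sequence of problems with positive rates at most $\alpha$, on which $n_K\to\infty$ individual labels give vanishing error. Then for every $\delta>0$, $\lceil(1+\delta)n_K/\rho^\circ\rceil$ random bags of size $r^\circ$ give vanishing error. No non-adaptive design of bags has this property with a constant larger than $\rho^\circ$, even on calibrated problems.*

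*Proof.* We may assume $\rho^\circ>1$ for the first claim, since otherwise $\rho^\circ=1$ and size one is a valid choice of $r^\circ$. If the minimizer is not unique, either choice is covered below. Whenever $r^\circ\ge2$, we have $\beta^{r^\circ}<\beta$ and $\eta(\beta^{r^\circ})\ge\eta(\alpha)$. This forces $\beta^{r^\circ}\ge\alpha$, that is, $\alpha\le a_{r^\circ}$. Hence $\rho^\circ=\rho_{r^\circ}$, and Theorem 2 applies.

For the second claim, use Theorem 3 with $x=\beta$. There $J_1=\eta(\alpha)$ and $J^*=\eta(\beta^{r^\circ})$. □

Thus for the worst class, nothing is gained by mixing bag sizes, reusing examples, or tailoring the bags to the class. Table 1 gives rounded values.

| $\alpha$ | best guaranteed size $r^\circ$ | guaranteed rate $\rho^\circ$ | ceiling $\max_r\kappa_r$ |
|---|---|---|---|
| 0.01 | 69 | 12.4 | 37.0 |
| 0.04 | 17 | 4.13 | 9.39 |
| 0.1 | 7 | 2.13 | 3.87 |
| 0.2 | 3 | 1.38 | 2.05 |
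| 0.3 | 2 | 1.13 | 1.47 |
| 0.45 | 1 | 1 | 1.10 |

*Table 1: The number of individual labels that one random bag replaces.*

The size $-1/\ln(1-\alpha)$ recommended by Sabato et al. (2010) maximizes the ceiling $\kappa_r$ over real $r$. The guarantee is maximized by a size about $\ln2$ times as large. As $\alpha\to0$, their size achieves a fraction $\eta(1/e)/\ln2\approx0.95$ of the best guarantee.

In the same limit, the optimal guaranteed reduction factor is
$$1/\rho^\circ\sim\alpha\log_2(1/\alpha).$$
Their Corollary 2 gives $e\,\alpha\log_2(1/\alpha)$ asymptotically for the ratio of VC bounds. As a guarantee on actual label complexities, that expression can therefore be improved by a factor of $e$ and by no more. Likewise, the range $\alpha<0.04$ extends to $\alpha<(3-\sqrt5)/2$ and no further.

## 6 Summary

We determined the range of the exchange rate between random bags and individual labels, for every bag size and positive rate. Its lower end is the constant of the union entropy inequality, and its upper end is $r(1-\alpha)^{r-1}$. The guarantee needs only an upper bound on the positive rate.

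The results concern optimal learners and a noiseless teacher, and say nothing about running time. Theorem 2 also does not compare the two samples at equal error: it turns error $\epsilon$ into $O(\epsilon\log(1/\epsilon))$ plus an exponentially small term. For a fixed class whose error decays polynomially, this loss absorbs the exchange rate, and the sharp statement is Theorem 1. We do not know whether the logarithm can be removed while keeping the rate $\rho_r$.

## A Proofs omitted from the text

*Proof of Lemma 1.* Let $g(x)=\eta(x)/x$. Since $g'(x)=\ln(1-x)/x^2$, the function $g$ is a decreasing bijection from $(0,1]$ to $[0,\infty)$. By (1), $R_r(x)=\beta^{r-1}g(x^r)/g(x)$.

Following Ho, let $U(x)=\ln x\,\ln(1-x)/\eta(x)$. Direct calculation gives
$$
(\ln R_r)'(x)=\frac{U(x)-U(x^r)}{x\ln(1/x)},\qquad\frac1{U(x)}=\int_0^1\big(x^t+(1-x)^t\big)\,dt .
$$
The integral is concave and symmetric about $1/2$, so $U(x)$ is a nondecreasing function of $|x-1/2|$. Since $x^r<x$, we have $|x-1/2|\ge|x^r-1/2|$ exactly when $x+x^r\ge1$, that is, when $x\ge1-a_r$. Hence $R_r$ is nonincreasing up to $1-a_r$ and nondecreasing afterwards. Its minimum on $[\beta,1)$ is $R_r(\max\{\beta,1-a_r\})=\rho_r$. The limit at $1$ follows from $\eta(x^r)/\eta(x)\to r$.

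Following Pebody, we note that for $y\in(0,1]$ the map $s\mapsto g(y\,g^{-1}(s))$ is convex. Its derivative at $s=g(x)$ is
$$\frac{\ln(1-xy)}{y\ln(1-x)}=\frac{-\ln(1-y+ye^{-w})}{yw},\qquad w=-\ln(1-x).$$
The last numerator is concave in $w$ and vanishes at $0$. The ratio is thus nonincreasing in $x$, and hence nondecreasing in $s$.

Let $b=\mathbb Eq_1$, and assume $\mathbb E\eta(q_1)>0$, since otherwise there is nothing to prove. Let $\mathbb E'$ denote expectation when the $q_i$ are independent and the law of each is reweighted by $q_i/b$. Define $x<1$ by
$$g(x)=\mathbb E'g(q_1)=\mathbb E\eta(q_1)/b.$$
Concavity of $\eta$ gives $g(x)\le g(b)$, so $x\ge b\ge\beta$. Applying Jensen's inequality to one variable at a time,
$$
\mathbb E\,\eta\Big(\prod_iq_i\Big)=b^r\,\mathbb E'g\Big(\prod_iq_i\Big)\ge b^rg(x^r)=b^{r-1}\frac{g(x^r)}{g(x)}\,\mathbb E\eta(q_1)\ge\rho_r\,\mathbb E\eta(q_1).\qquad\square
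$$

For Lemma 3 we use two elementary facts:
$$|\eta(p)-\eta(p')|\le\eta(|p-p'|), \tag{4}$$
$$\theta\,\eta(t)\le\eta(\theta t)\le2\sqrt\theta\,\eta(t)\qquad(0\le\theta\le1,\ 0\le t\le1/2). \tag{5}$$
Inequality (4) and the left side of (5) follow from concavity, symmetry and $\eta(0)=0$. For the right side of (5), use $\eta(p)\le p\ln(e/p)$ and $\eta(t)\ge\max\{t,\,t\ln(1/t)\}$. These give $\eta(\theta t)\le\theta(2+\ln(1/\theta))\eta(t)$, and $2+\ln(1/\theta)\le2/\sqrt\theta$.

**Lemma 5.** *For every $\delta\in(0,1]$ there is $C_\delta$ such that all $\{0,1\}$-valued random variables $Y,Y'$ satisfy*
$$\eta(|\mathrm{Cov}(Y,Y')|)\le\delta\big(H(Y)+H(Y')\big)+C_\delta\,I(Y;Y').$$

*Proof.* Complementing the variables if necessary, assume that their means $p,p'$ are at most $1/2$. Let $t=\max\{p,p'\}$, $w=\mathbb P[Y=Y'=1]$, $\gamma=w-pp'$ and $\theta=\delta^2/4$.

If $|\gamma|\le\theta t$, then (5) gives $\eta(|\gamma|)\le\delta\eta(t)$, and we are done.

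Suppose that $|\gamma|>\theta t$. Since $|\gamma|\le t$, it suffices to bound $I(Y;Y')$ below by a positive multiple of $\eta(t)$ that depends only on $\theta$. By data processing, $I(Y;Y')$ is at least the binary relative entropy $\mathrm{kl}(w\|pp')$.

If $t\ge\theta^2/e^3$, Pinsker's inequality gives
$$\mathrm{kl}(w\|pp')\ge2\gamma^2\ge2\theta^6e^{-6}\eta(t).$$
If $t<\theta^2/e^3$, then $pp'\le t^2<\theta t$. This forces $\gamma>0$, and so $w>\theta t$. Therefore
$$
\mathrm{kl}(w\|pp')\ge w\ln\frac{w}{e\,pp'}\ge\theta t\ln\frac{\theta}{et}\ge\frac\theta2\,t\ln\frac et\ge\frac\theta2\,\eta(t).\qquad\square
$$

*Proof of Lemma 3.* For $1\le j\le r$, define
$$
\gamma_j(x;x^1,\dots,x^j)=\mathrm{Cov}_c\big(z_c(x),\,z_c(x^1)\cdots z_c(x^j)\big).
$$
Let $G_j=\mathbb E\,\eta(|\gamma_j|)$, where all the points are drawn independently from $D$. Choose $\delta\in(0,1]$ with $3r\delta\le\rho_r-\mu$, and set $\tau=\delta^2\beta^{2r}$.

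We first express the loss in Lemma 1 in terms of the $G_j$. For a fixed bag, let
$$w_j=\mathbb E_c\Big[\prod_{i\le j}z_c(x^i)\Big]\prod_{i>j}q(x^i).$$
Then $w_1=\prod_iq(x^i)$, and $w_r$ is the probability that the bag is negative. Moreover,
$$|w_{j+1}-w_j|\le|\gamma_j(x^{j+1};x^1,\dots,x^j)|\le1/4.$$
Since $\mathbb E\,q(X)\ge\beta$, inequality (4) and Lemma 1 give
$$
L_r\ge\rho_rL_1-\sum_{j<r}G_j. \tag{6}
$$

Next, apply Lemma 5 with parameter $\tau/(r+1)$ to $z_c(x)$ and $z_c(\overline{\mathbf x})$, and average over $x$ and $\overline{\mathbf x}$. Using $L_r\le rL_1$, we obtain a constant $C_1=C_1(\alpha,r,\mu)$ with
$$
G_r\le\tau L_1+C_1\Delta. \tag{7}
$$

It remains to bound $G_j$ in terms of $G_r$ for $j<r$. Fix $x,x^1,\dots,x^j$, and let $t=\min\{q(x),1-q(x)\}$. If $t=0$, all the covariances vanish, so assume $t>0$. For any function $f(c)$ with values in $[0,a]$,
$$|\mathrm{Cov}(z_c(x),f)|=q(x)(1-q(x))\,\big|\mathbb E[f\mid z_c(x)=1]-\mathbb E[f\mid z_c(x)=0]\big|\le ta. \tag{8}$$
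In particular, $|\gamma_j|\le t$ and $|\gamma_r|\le t$.

Let $\mathbb E_*$ denote the average over the remaining points $X^{j+1},\dots,X^r$. Then
$$\mathbb E_*\gamma_r=\mathrm{Cov}_c\big(z_c(x),\,b_c^{\,r-j}z_c(x^1)\cdots z_c(x^j)\big).$$
Let $b_0\ge\beta$ be the smallest value of $b_c$ on the support of the prior. Then
$$0\le b_c^{r-j}-b_0^{r-j}\le(b_c^r-b_0^r)/b_0^{j}\le\tau\beta^{-r}.$$
By (8), $|\mathbb E_*\gamma_r-b_0^{r-j}\gamma_j|\le t\tau\beta^{-r}$, and hence
$$|\gamma_j|\le\beta^{-2r}\big(\mathbb E_*|\gamma_r|+\tau t\big).$$

Put $\theta=|\gamma_j|/t$. Multiply the last inequality by $\eta(t)/t$ and use the left side of (5) to get
$$\theta\,\eta(t)\le\beta^{-2r}\big(\mathbb E_*\eta(|\gamma_r|)+\tau\eta(t)\big).$$
The right side of (5) gives
$$\eta(|\gamma_j|)\le2\sqrt\theta\,\eta(t)\le(\delta+\theta/\delta)\,\eta(t).$$
Combine these two bounds and average over $x,x^1,\dots,x^j$. Since $\mathbb E\,\eta(t)=L_1$, inequality (7) yields
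$$
G_j\le\delta L_1+\frac{G_r+\tau L_1}{\delta\beta^{2r}}\le3\delta L_1+\frac{C_1}{\delta\beta^{2r}}\,\Delta .
$$
Substituting in (6) proves the lemma with $C_0=rC_1/(\delta\beta^{2r})$. □
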